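\documentclass[letterpaper,10pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bra{\langle}
\def\ket{\rangle}
\def\bE{\mathbf{E}}
\def\bG{\mathbf{G}}
\def\bH{\mathbf{H}}
\def\bL{\mathbf{L}}
\def\bOmega{\boldsymbol{\Omega}}
\def\bTheta{\boldsymbol{\Theta}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\sW{\mathsf{W}}
\def\wh{\widehat}
\def\wt{\widetilde}

\title{\LARGE \bf Weyl variations of stable linear observers in coherent quantum filtering: a short proof of the stationarity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

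\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
This paper deals with mean square optimal coherent quantum filtering for a cascade of a linear quantum plant and a linear quantum observer. Both systems have Hurwitz dynamics matrices, are driven by vacuum fields and start in a state with finite second moments. A theorem of Vladimirov states that such an observer is stationary among linear observers if and only if it is stationary under Weyl variations of its Hamiltonian and of its coupling to the plant. Here, stationarity means that the formal Gateaux derivative of the steady-state cost vanishes. We give a short self-contained proof. From a Weyl variation we subtract a linear-quadratic one, chosen so that a gradient and a Hessian have zero mean in the invariant state. Gaussian integration by parts then shows that the remainder does not contribute to the derivative. The argument needs neither the transverse Hamiltonian nor the explicit optimality conditions.
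\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

In the Hudson-Parthasarathy calculus \cite{HP_1984,P_1992}, an open quantum system obeys a quantum stochastic differential equation (QSDE) whose coefficients are determined by a Hamiltonian and by operators of coupling to external fields. If the system variables satisfy canonical commutation relations (CCRs), the Hamiltonian is quadratic and the coupling is linear, then the QSDE is linear. Such open quantum harmonic oscillators are the basic models of linear quantum control \cite{JNP_2008}.

In coherent quantum filtering (CQF), the output field of a plant is fed, without being measured, to a quantum observer whose variables are to track those of the plant \cite{MJ_2012,VP_2013}. Differentiation of a mean square cost with respect to the state-space matrices gives optimality conditions among linear observers \cite{VP_2013}. These leave open the possibility that a small nonlinearity improves the observer to first order. Vladimirov \cite[Theorem~2]{V_2015b} excluded this possibility for trigonometric perturbations of the observer energy operators, called Weyl variations. For a stable linear plant and observer driven by vacuum fields, he showed that the formal Gateaux derivative of the cost vanishes along all Weyl variations exactly when it vanishes along all linear-quadratic ones.

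The proof in \cite{V_2015b} has three stages. A formula for the derivative is obtained from the transverse Hamiltonian method \cite{V_2015a} (see also \cite{V_2023}). This formula is evaluated on linear-quadratic variations, which gives two matrix equations. It is then evaluated on Weyl variations, and the same matrices are found to reappear. Later work \cite{VPJ_2017} computes the response of the invariant state and of its first two moments to Weyl perturbations by phase-space methods. We are not aware of another proof of the theorem.

The present paper proves the theorem, in the same setting and for the same formal derivative, without either evaluation. We show that every Weyl variation has the same derivative as a suitable linear-quadratic variation, whether or not the observer is stationary. Replacing a nonlinearity by its mean derivative is the classical idea of statistical linearization \cite{RS_1990}. A quantum version of that method, for Hamiltonians, was proposed as an approximation in \cite{VP_2012}. Our observation is that the replacement can be made exact to first order while changing the observer alone. The only tool is Gaussian integration by parts \cite{S_1981}, whose quantum form is a version of Wick's theorem (see \cite{V_2014} for related identities). The first variation formula that we need is essentially that of \cite{V_2015a,V_2015b}, and we derive it directly from the generator.

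Section~\ref{sec:not} fixes notation. Sections~\ref{sec:sys} and \ref{sec:CQF} recall the model and the filtering problem of \cite{V_2015b}. The proof occupies Sections~\ref{sec:gauss}--\ref{sec:Weyl}, which treat Gaussian averages, the first variation of the cost and the theorem itself. Section~\ref{sec:conc} concludes. An appendix, not used in the proof, recovers the matrix form of the optimality conditions.

\section{NOTATION}\label{sec:not}

Vectors are columns, and transposition of a matrix of operators does not affect its entries. For an operator $\eta$, we write $\Re\eta:=\frac12(\eta+\eta^{\dagger})$ and $\Im\eta:=\frac1{2i}(\eta-\eta^{\dagger})$. These operations, expectations and commutators with a single operator act entrywise on vectors and matrices. For a vector $X$ of operators, $[X,X^{\rT}]:=([X_j,X_k])_{j,k}$. Real matrices carry the inner product $\bra U,V\ket:=\mathrm{Tr}(U^{\rT}V)$. A prime denotes the derivative with respect to a parameter $\epsilon$ at $\epsilon=0$.

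\section{QUANTUM PLANT AND OBSERVER}\label{sec:sys}

The plant has a vector $X$ of $n$ self-adjoint variables, and the observer has a vector $\xi$ of $\nu$ such variables. Put
$$
    \cX:=\begin{bmatrix}X\\ \xi\end{bmatrix},
    \qquad
    \bTheta:=\begin{bmatrix}\Theta&0\\0&\vartheta\end{bmatrix},
    \qquad
    \sW_\lambda:=\re^{i\lambda^{\rT}\cX},
    \quad \lambda\in\mR^{n+\nu},
$$
where $\Theta$ and $\vartheta$ are real antisymmetric matrices. The Weyl operators $\sW_\lambda$ and the variables satisfy the CCRs
\begin{equation}\label{CCR}
    \sW_v\sW_\lambda=\re^{i\lambda^{\rT}\bTheta v}\sW_{v+\lambda},
    \qquad
    [\cX,\cX^{\rT}]=2i\bTheta .
\end{equation}

The plant has Hamiltonian $H=\frac12X^{\rT}RX$ and coupling operators $L=NX$, with $R$ real symmetric and $N\in\mR^{m\times n}$. It is driven by a quantum Wiener process with Ito matrix $\Omega=I_m+iJ$, where $J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]\otimes I_{m/2}$. The observer receives $p$ channels of the plant output, selected in conjugate pairs by a matrix $\Pi\in\mR^{p\times m}$. It is also driven by a second quantum Wiener process, whose Ito matrix $\mho$ has the same form as $\Omega$. The observer Hamiltonian $\Gamma$ and the vectors $\Phi$, $\Psi$ of operators of coupling to these two inputs are self-adjoint functions of $\xi$.

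The cascade is an open system driven by the combined quantum Wiener process $\cW$. Its Hamiltonian, coupling operators and Ito matrix are \cite{GJ_2009,V_2015b}
\begin{equation}\label{HL}
    \bH=H+\Gamma+\Phi^{\rT}\Pi JL,
    \qquad
    \bL=\begin{bmatrix}L+\Pi^{\rT}\Phi\\ \Psi\end{bmatrix},
    \qquad
    \bOmega=\begin{bmatrix}\Omega&0\\0&\mho\end{bmatrix}.
\end{equation}
The initial state is the product of a plant-observer state and the vacuum state of the fields. The expectation $\bE_t\zeta$ of a self-adjoint plant-observer operator $\zeta$ at time $t$ evolves by the Gorini-Kossakowski-Sudarshan-Lindblad equation
\begin{equation}\label{G}
    \frac{\rd}{\rd t}\bE_t\zeta=\bE_t\bG(\zeta),
    \qquad
    \bG(\zeta):=i[\bH,\zeta]+\Re(\bL^{\rT}\bOmega[\zeta,\bL]).
\end{equation}

The observer is \emph{linear} if $\Gamma=\frac12\xi^{\rT}r\xi$, $\Phi=N_1\xi$ and $\Psi=N_2\xi$ for real matrices $r=r^{\rT}$, $N_1$, $N_2$. The QSDE of the cascade is then
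\begin{equation}\label{QSDE}
    \rd\cX=\cA\cX\rd t+\cB\rd\cW,
    \qquad
    \cA:=\begin{bmatrix}A&0\\b_1C&a\end{bmatrix},
    \qquad
    \cB:=\begin{bmatrix}B&0\\b_1&b_2\end{bmatrix},
\end{equation}
where $A:=2\Theta(R+N^{\rT}JN)$, $B:=2\Theta N^{\rT}$, $C:=2JN$ and
\begin{equation}\label{ab}
    a:=2\vartheta\big(r+N_1^{\rT}\Pi J\Pi^{\rT}N_1+N_2^{\rT}(\Im\mho)N_2\big),
    \qquad
    b_1:=2\vartheta N_1^{\rT}\Pi,
    \qquad
    b_2:=2\vartheta N_2^{\rT}.
\end{equation}

\emph{Standing assumptions.} The unperturbed observer is linear, the matrices $A$ and $a$ are Hurwitz, and $\cX$ has finite second moments in the initial state. This is the setting of \cite{V_2015b}, where the last condition is part of the mean square integrability assumed in the definition of the cost.

Thus $\cA$ is Hurwitz. Also, $\bTheta$ is nonsingular, because $\Theta$ and $\vartheta$ are factors of the nonsingular matrices $A$ and $a$. The solution of (\ref{QSDE}) is $\re^{t\cA}\cX(0)+\int_0^t\re^{(t-s)\cA}\cB\rd\cW(s)$. Its two terms act on different tensor factors, and the second is Gaussian in the vacuum state. Hence,
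\begin{equation}\label{QCF}
    \varphi_t(\lambda):=\bE_t\sW_\lambda
    =\varphi_0(\re^{t\cA^{\rT}}\lambda)\,\re^{-\frac12\lambda^{\rT}\cP_t\lambda},
    \qquad
    \cP_t:=\int_0^t\re^{s\cA}\cB\cB^{\rT}\re^{s\cA^{\rT}}\rd s .
\end{equation}
We write $\bE_*$ for the expectation in the invariant Gaussian state, so that $\bE_*\sW_\lambda=\re^{-\frac12\lambda^{\rT}\cP\lambda}$ with $\cP:=\lim_{t\to+\infty}\cP_t$.

\section{FILTERING PROBLEM AND CLASSES OF VARIATIONS}\label{sec:CQF}

For given real matrices $F$ and $G$, the CQF problem is to minimize the cost
$$
    \cZ:=\lim_{t\to+\infty}\bE_tZ,
    \qquad
    Z:=(FX-G\xi)^{\rT}(FX-G\xi)=\cX^{\rT}\cC^{\rT}\cC\cX,
    \qquad
    \cC:=\begin{bmatrix}F&-G\end{bmatrix},
$$
over $\Gamma$ and $\Phi$, with $\Psi$ fixed. Let $\Gamma$ and $\Phi$ depend on $\epsilon$, and call $(K,M):=(\Gamma',\Phi')$ a \emph{variation}. The \emph{formal Gateaux derivative} of the cost is
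\begin{equation}\label{der}
    \cZ'(K,M):=\lim_{t\to+\infty}(\bE_tZ)',
\end{equation}
where $(\bE_tZ)'$ is the first-order term obtained by differentiating the equations of motion in $\epsilon$. This is the derivative used in \cite{V_2015b}, where $(\bE_tZ)'$ is written through a commutator with the transverse Hamiltonian; see \cite[Eqs.~(51), (52)]{V_2015a}. As in those papers, the differentiation precedes the limit by definition, and their interchange is not part of the theorem.

The variations within the class of linear observers are the \emph{linear-quadratic variations}
\begin{equation}\label{LQ}
    K=\tfrac12\xi^{\rT}\wh r\xi,
    \qquad
    M=\wh N\xi,
    \qquad
    \wh r=\wh r^{\,\rT}\in\mR^{\nu\times\nu},\quad \wh N\in\mR^{p\times\nu}.
\end{equation}
The \emph{Weyl variations} are
\begin{equation}\label{Weyl}
    K=\Re(\alpha\re^{iu^{\rT}\xi}),
    \qquad
    M=\Re(\beta\re^{iu^{\rT}\xi}),
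    \qquad
    \alpha\in\mC,\quad\beta\in\mC^p,\quad u\in\mR^\nu .
\end{equation}
Finite sums of variations of these two kinds form a real vector space, whose elements we call \emph{admissible}. The observer is \emph{stationary} with respect to a class of variations if $\cZ'$ vanishes on that class.

\section{GAUSSIAN INTEGRATION BY PARTS}\label{sec:gauss}

A \emph{quasi-polynomial} of degree at most $d$ is a finite linear combination of products of Weyl operators and at most $d$ entries of $\cX$. Differentiation of the Weyl relations in (\ref{CCR}) gives
\begin{equation}\label{XW}
    \cX\sW_\lambda=(-i\partial_\lambda-\bTheta\lambda)\sW_\lambda,
    \qquad
    [\cX,\sW_\lambda]=-2\bTheta\lambda\sW_\lambda .
\end{equation}
By (\ref{CCR}) and (\ref{XW}), such a quasi-polynomial is a linear combination of $\lambda$-derivatives of $\sW_\lambda$ of order at most $d$, taken at finitely many points. We define the gradient of a quasi-polynomial $f$ by
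\begin{equation}\label{grad}
    \nabla f=(\partial_jf)_{1\leqslant j\leqslant n+\nu}:=(2i\bTheta)^{-1}[\cX,f],
\end{equation}
and denote its two blocks by $\nabla_Xf$ and $\nabla_\xi f$. The $\partial_j$ obey the Leibniz rule, with $\partial_j\cX_k=\delta_{jk}$ and $\partial_j\sW_\lambda=i\lambda_j\sW_\lambda$. They are therefore computed like ordinary partial derivatives, commute with each other and commute with taking adjoints.

\begin{lem}\label{lem:gauss}
Under the standing assumptions, every quasi-polynomial $f$ satisfies
\begin{equation}\label{Stein}
    \bE_*(\cX f)=(\cP+i\bTheta)\,\bE_*\nabla f .
\end{equation}
If $f$ has degree at most two, then also $\bE_tf\to\bE_*f$ as $t\to+\infty$ in the unperturbed system.
\end{lem}
\begin{proof}
By (\ref{XW}), $\bE_*(\cX\sW_\lambda)=(i\cP-\bTheta)\lambda\,\bE_*\sW_\lambda$, which is (\ref{Stein}) for $f=\sW_\lambda$. Differentiating in $\lambda$ and taking linear combinations gives the general case. Since the initial second moments are finite, $\varphi_0$ is twice continuously differentiable. As $\re^{t\cA}\to0$, the function (\ref{QCF}) converges pointwise to $\bE_*\sW_\lambda$ together with its first and second derivatives, which proves the second assertion.
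\end{proof}

\section{FIRST-ORDER PERTURBATION ANALYSIS}\label{sec:var}

With a variation $(K,M)$ we associate the operator
\begin{equation}\label{S}
    S=S(K,M):=\bH'-\Im(\bL^{\rT}\bOmega\bL')
    =K-\Im(\Phi^{\rT}\Pi\Omega\Pi^{\rT}M)+M^{\rT}\Pi CX .
\end{equation}
The last equality follows from (\ref{HL}), since $L$ commutes with $M$ and hence $-\Im(L^{\rT}\Omega\Pi^{\rT}M)=M^{\rT}\Pi JL=\frac12M^{\rT}\Pi CX$. Only the last term of (\ref{S}) contains the plant variables, so that
\begin{equation}\label{SX}
    \nabla_XS=C^{\rT}\Pi^{\rT}M .
\end{equation}
The next lemma is a form of \cite[Lemma~1]{V_2015b} in which the coefficients are left uncomputed.

\begin{lem}\label{lem:var}
Under the standing assumptions, there are constant complex matrices $U$ and $V$ such that, for every admissible variation, the limit (\ref{der}) exists and
\begin{equation}\label{first}
    \cZ'(K,M)=\Re\bE_*\big(\cX^{\rT}(U\nabla S+VM)\big).
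\end{equation}
In particular, $\cZ'$ is linear in $(K,M)$.
\end{lem}
\begin{proof}
Differentiation of the generator in (\ref{G}) gives
\begin{align*}
    \bG'(\zeta)
    &=i[\bH',\zeta]+\Re(\bL'^{\rT}\bOmega[\zeta,\bL])+\Re(\bL^{\rT}\bOmega[\zeta,\bL'])\\
    &=i[S,\zeta]+2\Re\eta,
    \qquad
    \eta:=[\bL^{\rT},\zeta]\bOmega\bL' .
\end{align*}
Here we used $\bL'^{\rT}\bOmega[\zeta,\bL]=\eta^{\dagger}$, $\bL^{\rT}\bOmega[\zeta,\bL']=[\zeta,\bL^{\rT}\bOmega\bL']+\eta$ and $\Re[\zeta,f]=-i[\Im f,\zeta]$. Now let $\zeta=\cX^{\rT}T\cX$ with $T$ real symmetric. Then $i[S,\zeta]=4\Re(\cX^{\rT}T\bTheta\nabla S)$ by (\ref{grad}). Moreover, $[\bL,\zeta]$ is linear in $\cX$ and $\bL'$ is linear in $M$. Therefore,
\begin{equation}\label{Gquad}
    \bG'(\cX^{\rT}T\cX)=\Re\big(\cX^{\rT}(4T\bTheta\nabla S+V_TM)\big)
\end{equation}
for a matrix $V_T$ independent of the variation. This quasi-polynomial has degree at most two, since $\nabla S$ and $M$ have degree at most one.

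Put $\Xi:=\Re(\cX\cX^{\rT})$. By (\ref{QSDE}), the unperturbed generator satisfies $\bG(\Xi)=\cA\Xi+\Xi\cA^{\rT}+\cB\cB^{\rT}$. Differentiating (\ref{G}) in $\epsilon$, we see that $\Upsilon(t):=(\bE_t\Xi)'$ solves
$$
    \dot\Upsilon=\cA\Upsilon+\Upsilon\cA^{\rT}+\bE_t\bG'(\Xi),
    \qquad
    \Upsilon(0)=0 .
$$
The forcing term tends to $\bE_*\bG'(\Xi)$ by (\ref{Gquad}) and Lemma~\ref{lem:gauss}. Since $\cA$ is Hurwitz, $\Upsilon(t)\to\int_0^{+\infty}\re^{s\cA}\bE_*\bG'(\Xi)\re^{s\cA^{\rT}}\rd s$, and so
\begin{equation}\label{Q}
    \cZ'=\lim_{t\to+\infty}\bra\cC^{\rT}\cC,\Upsilon(t)\ket=\bE_*\bG'(\cX^{\rT}\cQ\cX),
    \qquad
    \cQ:=\int_0^{+\infty}\re^{s\cA^{\rT}}\cC^{\rT}\cC\re^{s\cA}\rd s .
\end{equation}
It remains to take $T=\cQ$ in (\ref{Gquad}).
\end{proof}

\section{LINEARIZATION OF WEYL VARIATIONS}\label{sec:Weyl}

Part (b) of the following theorem is \cite[Theorem~2]{V_2015b}.

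\begin{theorem}\label{th:main}
Let the plant and the observer be linear and driven by vacuum fields, with Hurwitz matrices $A$, $a$ and finite initial second moments. Let $\cZ'$ be the formal Gateaux derivative (\ref{der}).
\begin{itemize}
\item[(a)] For every admissible variation $(K,M)$, there is a linear-quadratic variation (\ref{LQ}), independent of $F$ and $G$, such that
$\cZ'(K,M)=\cZ'(\tfrac12\xi^{\rT}\wh r\xi,\wh N\xi)$.
\item[(b)] The observer is stationary among linear observers if and only if it is stationary with respect to the Weyl variations (\ref{Weyl}) for all $\alpha\in\mC$, $\beta\in\mC^p$ and $u\in\mR^\nu$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Subtract from $M$ its mean Jacobian, and then from $K$ a mean Hessian:
\begin{align*}
    \wh N&:=\bE_*(\nabla_\xi M^{\rT})^{\rT},
    &
    \wt M&:=M-\wh N\xi,\\
    \wh r&:=\bE_*\nabla_\xi^2S(K,\wt M),
    &
    \wt K&:=K-\tfrac12\xi^{\rT}\wh r\xi .
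\end{align*}
Both matrices are real, $\wh r$ is symmetric, and neither involves $F$ or $G$. Put $\wt S:=S(\wt K,\wt M)=S(K,\wt M)-\frac12\xi^{\rT}\wh r\xi$.

Since $\wt M$ depends on $\xi$ only, all its first derivatives have zero mean by the choice of $\wh N$. All second derivatives of $\wt S$ have zero mean as well. For those taken in $\xi$ alone, this is the choice of $\wh r$. By (\ref{SX}), those involving $X$ are linear combinations of first derivatives of $\wt M$. Applying (\ref{Stein}) to the entries of $\wt M$ and $\nabla\wt S$, we obtain
$$
    \bE_*(\cX\wt M^{\rT})=0,
    \qquad
    \bE_*\big(\cX(\nabla\wt S)^{\rT}\big)=0 .
$$
Hence $\cZ'(\wt K,\wt M)=0$ by (\ref{first}), and (a) follows by linearity.

(b) By (a), if $\cZ'$ vanishes on the variations (\ref{LQ}), then it vanishes on (\ref{Weyl}). Conversely, suppose that it vanishes on (\ref{Weyl}). Then
$$
    \cZ'\big(\cos(su^{\rT}\xi),0\big)=0,
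    \qquad
    \cZ'\big(0,\beta\sin(su^{\rT}\xi)\big)=0
$$
for all $s\in\mR$, $u\in\mR^\nu$ and $\beta\in\mR^p$. The Gaussian state has moments of all orders, so (\ref{first}) can be differentiated in $s$ under the expectation. Differentiating the first equality twice and the second once at $s=0$ gives $\cZ'((u^{\rT}\xi)^2,0)=0$ and $\cZ'(0,\beta u^{\rT}\xi)=0$. These variations span (\ref{LQ}).
\end{proof}

Part (a) explains why the two calculations in \cite{V_2015b} lead to the same matrices: the response to a Weyl variation is itself a response to a linear-quadratic variation. For example, a Weyl variation of the Hamiltonian alone gives $\wh N=0$ and $\wh r=-(\Re\alpha)\,uu^{\rT}\bE_*\re^{iu^{\rT}\xi}$.

\section{CONCLUSION}\label{sec:conc}

For a stable linear cascade with vacuum inputs and finite initial second moments, the formal derivative of the mean square cost depends on an admissible variation only through the mean gradient of $M$ and the mean Hessian of $S$. A linear-quadratic variation of the observer can match both, and the stationarity theorem of \cite{V_2015b} follows. Like that theorem, the result is of first order and does not assert that a linear observer is a local or global minimizer among nonlinear ones.

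\section*{APPENDIX: MATRIX FORM OF THE OPTIMALITY CONDITIONS}

For completeness, we check that stationarity among linear observers is equivalent to the equations of \cite[Theorem~1]{V_2015b}. Put $\cE:=\cQ\cP$, and partition $\cE$ and $\cQ$ into blocks in the same way as $\cX$. For a variation (\ref{LQ}), we have $\bG'(\Xi)=\cA'\Xi+\Xi\cA'^{\rT}+(\cB\cB^{\rT})'$, so (\ref{Q}) gives
$$
    \cZ'=2\bra\cE,\cA'\ket+2\bra\cQ\cB,\cB'\ket
    =2\bra\cE_{22},a'\ket+2\bra D^{\rT},b_1'\ket,
    \qquad
    D:=C\cE_{21}^{\rT}+B^{\rT}\cQ_{12}+b_1^{\rT}\cQ_{22}.
$$
By (\ref{ab}), $b_1'=2\vartheta\wh N^{\rT}\Pi$ and $a'=2\vartheta h+2b_1J\Pi^{\rT}\wh N$, where
$$
    h:=\wh r+\wh N^{\rT}\Pi J\Pi^{\rT}N_1-N_1^{\rT}\Pi J\Pi^{\rT}\wh N .
$$
For each $\wh N$, the matrix $h$ ranges over all real symmetric matrices as $\wh r$ does. Substitution yields
$$
    \cZ'=-4\bra\vartheta\cE_{22},h\ket+4\bra\Pi(D\vartheta-Jb_1^{\rT}\cE_{22}),\wh N\ket .
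$$
Thus each of the two properties in Theorem~\ref{th:main}(b) holds if and only if $\vartheta\cE_{22}$ is antisymmetric and $\Pi D\vartheta=\Pi Jb_1^{\rT}\cE_{22}$.

\begin{thebibliography}{99}

\bibitem{GJ_2009}
J.~Gough and M.~R.~James, The series product and its application to quantum feedforward and feedback networks, \emph{IEEE Trans. Automat. Control}, vol.~54, no.~11, 2009, pp.~2530--2544.

\bibitem{HP_1984}
R.~L.~Hudson and K.~R.~Parthasarathy, Quantum Ito's formula and stochastic evolutions, \emph{Commun. Math. Phys.}, vol.~93, 1984, pp.~301--323.

\bibitem{JNP_2008}
M.~R.~James, H.~I.~Nurdin and I.~R.~Petersen, $H^\infty$ control of linear quantum stochastic systems, \emph{IEEE Trans. Automat. Control}, vol.~53, no.~8, 2008, pp.~1787--1803.

\bibitem{MJ_2012}
Z.~Miao and M.~R.~James, Quantum observer for linear quantum stochastic systems, \emph{Proc. IEEE Conference on Decision and Control}, 2012.

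\bibitem{P_1992}
K.~R.~Parthasarathy, \emph{An Introduction to Quantum Stochastic Calculus}, Birkh\"auser, Basel, 1992.

\bibitem{RS_1990}
J.~B.~Roberts and P.~D.~Spanos, \emph{Random Vibration and Statistical Linearization}, Wiley, Chichester, 1990.

\bibitem{S_1981}
C.~M.~Stein, Estimation of the mean of a multivariate normal distribution, \emph{Ann. Statist.}, vol.~9, no.~6, 1981, pp.~1135--1151.

\bibitem{V_2014}
I.~G.~Vladimirov, A quantum mechanical version of Price's theorem for Gaussian states, 2014, arXiv:1409.4377.

\bibitem{V_2015a}
I.~G.~Vladimirov, A transverse Hamiltonian variational technique for open quantum stochastic systems and its application to coherent quantum control, \emph{Proc. IEEE Conference on Control Applications}, 2015, arXiv:1506.04737.

\bibitem{V_2015b}
I.~G.~Vladimirov, Weyl variations and local sufficiency of linear observers in the mean square optimal coherent quantum filtering problem, \emph{Proc. Australian Control Conference}, 2015, arXiv:1506.07653.

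\bibitem{V_2023}
I.~G.~Vladimirov, A transverse Hamiltonian approach to infinitesimal perturbation analysis of quantum stochastic systems, \emph{Entropy}, vol.~25, no.~8, 2023, 1179.

\bibitem{VP_2012}
I.~G.~Vladimirov and I.~R.~Petersen, Gaussian stochastic linearization for open quantum systems using quadratic approximation of Hamiltonians, 2012, arXiv:1202.0946.

\bibitem{VP_2013}
I.~G.~Vladimirov and I.~R.~Petersen, Coherent quantum filtering for physically realizable linear quantum plants, \emph{Proc. European Control Conference}, 2013, arXiv:1301.3154.

\bibitem{VPJ_2017}
I.~G.~Vladimirov, I.~R.~Petersen and M.~R.~James, Invariant states of linear quantum stochastic systems under Weyl perturbations of the Hamiltonian and coupling operators, 2017, arXiv:1711.03503.

\end{thebibliography}

\end{document}
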